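# A Short Proof of Consistency for a Myopic Bayesian Optimization Algorithm with Brownian Motion Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvin (1993) studied a search for the maximum of a function on the unit interval in which each observation is placed so as to minimize the expected posterior variance of the maximum. His main theorem states that, under the Brownian motion prior and for every continuous function vanishing at 0, the posterior law of the maximum tends weakly to the point mass at its true value. A short proof is given. It rests on the fact that linear interpolation does not increase the uniform norm. It uses neither the supermartingale property of the variances nor the distribution of the maximum of a Brownian bridge.

**Key words.** Bayesian optimization, Brownian motion, consistency, linear interpolation.

An optimizer models an unknown function on $[0,1]$ as a Brownian path, and always evaluates it where the variance of the maximum is expected to fall the most. The function actually being evaluated is fixed, and need not resemble a Brownian path. Calvin (1993, Theorem 5) states that, provided the function is continuous and vanishes at 0, the posterior still concentrates at the true maximum. The purpose of this note is to prove that theorem more simply.

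The original proof has two stages. The first obtains density of the observation sites by summing the expected reductions in variance. This step is delicate for a fixed function, because the expected and actual reductions agree only after averaging over the next observed value. We replace it by the observation that the expected reduction at a point is at most its distance to the nearest site. The second stage uses the law of the maximum of a Brownian bridge (Shepp, 1979) on each subinterval, and then solves an extremal problem over partitions. We build all the posteriors from one Brownian path, which reduces this stage to uniform continuity.

Three ingredients are borrowed. The representation of the posterior is known as Matheron's rule; see Wilson et al. (2021). The lower bound in Lemma 1 is Calvin's Chebyshev argument, with explicit constants. The plan of comparing a sampling criterion in a gap with its value where sites cluster appears in Vazquez and Bect (2010) for a different criterion, expected improvement. Locatelli (1997) had proved density for that criterion under the Brownian prior. General consistency theorems for myopic uncertainty reduction are given by Bect, Bachoc and Ginsbourger (2019), but they concern almost every function drawn from the prior and do not cover a prescribed one.

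Section 1 describes the posterior, Section 2 bounds the gain from one observation, and Section 3 proves the theorem.

## 1. Notation

For $g\in C([0,1])$ write $g^*=\max g$ and $\|g\|=\max|g|$. Note that $|g^*-h^*|\le\|g-h\|$.

Fix $f\in C([0,1])$ with $f(0)=0$. Let $t_1,t_2,\ldots$ be the sites at which it is observed, and put $t_0=0$. The algorithm is deterministic, so these sites are not random. Set

$$d_n(t)=\min_{0\le k\le n}|t-t_k|,\qquad \Delta_n=\max_{0\le t\le1}d_n(t).$$

Let $L_ng$ be the function that agrees with $g$ at $t_0,\ldots,t_n$, is linear between neighboring sites, and is constant from the rightmost site onward. The operator $L_n$ is linear, and $\|L_ng\|\le\|g\|$.

Let $W$ be a standard Brownian motion on $[0,1]$. For $k\le n$, the function $s\mapsto\operatorname{Cov}(W(s),W(t_k))=\min(s,t_k)$ is unchanged by $L_n$. Hence $W-L_nW$ is uncorrelated with $W(t_0),\ldots,W(t_n)$ and, by joint normality, independent of them. Conditioning on the observations therefore just replaces $L_nW$ by $L_nf$. Thus the posterior after $n$ observations is the law of

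$$X_n=L_nf+(W-L_nW), \tag{1}$$

and the posterior distribution $P_n^f$ of the maximum is the law of $X_n^*$. This is the usual version of the conditional law, with Brownian bridges between the sites, and is the one used by Calvin. Choosing the sites sequentially does not alter it, since each site is determined by the values already seen.

Doob's inequality gives $E\|W\|^2\le4$. As $\|X_n\|\le\|f\|+2\|W\|$, the variable $X_n^*$ is square integrable and

$$EX_n^*\le\|f\|+4. \tag{2}$$

The variance of $X_n(t)$ is $(t-a)(b-t)/(b-a)$ between neighboring sites $a<b$, and $t-a$ beyond the rightmost site $a$. In both cases

$$\tfrac12 d_n(t)\le\operatorname{Var}X_n(t)\le d_n(t). \tag{3}$$

## 2. The Myopic Algorithm

By the law of total variance, a further observation at $t$ is expected to reduce the variance of the maximum by

$$G_n(t)=\operatorname{Var}\big(E(X_n^*\mid X_n(t))\big).$$

The myopic algorithm maximizes this gain, with ties broken in any way:

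$$G_n(t_{n+1})\ge G_n(t)\qquad\text{for all } t\in[0,1],\ n\ge0. \tag{4}$$

With $Z$ standard normal, define

$$q(d)=P\big(\sqrt{d/2}\,Z\ge2\|f\|+5\big),\qquad d\ge0.$$

The function $q$ is nondecreasing, and $q(d)>0$ for $d>0$.

LEMMA 1. *For any choice of sites, and all $n\ge0$ and $t\in[0,1]$,*

$$q(d_n(t))\le G_n(t)\le d_n(t).$$

*Proof.* If $d_n(t)=0$, all three terms vanish. Otherwise write $Y=X_n(t)=L_nf(t)+\sigma Z$, where $\sigma>0$ and $Z$ is standard normal. Let $L'$ be interpolation with $t$ added to the sites $t_0,\ldots,t_n$, and let $\ell_y$ be the corresponding interpolant of the data together with the point $(t,y)$. Then $L'X_n=\ell_Y$. Since $L'L_n=L_n$, (1) gives

$$X_n=\ell_Y+(W-L'W).$$

As in Section 1, the second term is independent of $W(t_0),\ldots,W(t_n),W(t)$, and so of $Y$. Thus $E(X_n^*\mid Y)=\varphi(Y)$, where $\varphi(y)=E\big[(\ell_y+W-L'W)^*\big]$.

For the upper bound, $|\varphi(y)-\varphi(y')|\le\|\ell_y-\ell_{y'}\|=|y-y'|$. By (3),

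$$G_n(t)=\operatorname{Var}\varphi(Y)\le E\big(\varphi(Y)-\varphi(EY)\big)^2\le\operatorname{Var}Y\le d_n(t).$$

For the lower bound, $X_n^*\ge Y$ gives $\varphi(Y)\ge Y\ge\sigma Z-\|f\|$, while $E\varphi(Y)\le\|f\|+4$ by (2). By Chebyshev's inequality and (3),

$$G_n(t)\ge P\big(\varphi(Y)-E\varphi(Y)\ge1\big)\ge P\big(\sigma Z\ge2\|f\|+5\big)\ge q(d_n(t)).\qquad\blacksquare$$

## 3. Consistency of the Myopic Algorithm

Density of the sites now follows from the pigeonhole principle.

THEOREM 2. *Let the myopic algorithm with Brownian motion prior be applied to $f\in C([0,1])$ with $f(0)=0$. Then $q(\Delta_n)\le1/n$ for all $n\ge1$. In particular, $\Delta_n\to0$.*

*Proof.* Two of the points $t_0,\ldots,t_n$ are within $1/n$ of each other, so $d_k(t_{k+1})\le1/n$ for some $k<n$. Choose $t$ with $d_k(t)=\Delta_k$. Since $\Delta_n\le\Delta_k$, Lemma 1 and (4) give

$$q(\Delta_n)\le q(d_k(t))\le G_k(t)\le G_k(t_{k+1})\le d_k(t_{k+1})\le\frac1n. \tag{5}$$

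For any $\epsilon>0$, it follows that $\Delta_n<\epsilon$ once $n>1/q(\epsilon)$. ■

The main result is Theorem 5 of Calvin (1993).

THEOREM 3. *Let the myopic algorithm with Brownian motion prior be applied to $f\in C([0,1])$ with $f(0)=0$. Then $P_n^f$ converges weakly to the point mass $\delta_{f^*}$.*

*Proof.* Fix a continuous path of $W$ and put $g=W-f$. By (1), $X_n-f=g-L_ng$. Each value $L_ng(t)$ is a convex combination of values of $g$ at points within $2\Delta_n$ of $t$. Therefore

$$|X_n^*-f^*|\le\|X_n-f\|\le\max_{|s-t|\le2\Delta_n}|g(s)-g(t)|\longrightarrow0, \tag{6}$$

by Theorem 2 and the uniform continuity of $g$. So $X_n^*\to f^*$ almost surely, and its law $P_n^f$ converges weakly to $\delta_{f^*}$. ■

## 4. Conclusions

Under the Brownian motion prior, the gain from an observation is bounded above and below in terms of the distance to the nearest site. Some site must eventually fall close to an earlier one, and the myopic rule permits this only when no large gap remains. Consistency for every continuous $f$ with $f(0)=0$ then follows from the convergence of linear interpolation.

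Under the same assumptions the proof gives slightly more. By (6), the posterior of the whole path converges weakly to the point mass at $f$ in $C([0,1])$. Exact maximization in (4) is also unnecessary. If each site achieves at least a fixed fraction $\gamma>0$ of the supremum of the gain, the argument of (5) gives $q(\Delta_n)\le1/(\gamma n)$, and Theorem 3 follows as before.

## References

1. Bect, J., F. Bachoc, and D. Ginsbourger (2019), A Supermartingale Approach to Gaussian Process Based Sequential Design of Experiments, *Bernoulli* **25**, 2883–2919. arXiv:1608.01118.
2. Calvin, J. M. (1993), Consistency of a Myopic Bayesian Algorithm for One-Dimensional Global Optimization, *Journal of Global Optimization* **3**, 223–232.
3. Locatelli, M. (1997), Bayesian Algorithms for One-Dimensional Global Optimization, *Journal of Global Optimization* **10**, 57–76.
4. Shepp, L. A. (1979), The Joint Density of the Maximum and Its Location for a Wiener Process with Drift, *J. Appl. Prob.* **16**, 423–427.
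5. Vazquez, E. and J. Bect (2010), Convergence Properties of the Expected Improvement Algorithm with Fixed Mean and Covariance Functions, *J. Statist. Plann. Inference* **140**, 3088–3095. arXiv:0712.3744.
6. Wilson, J. T., V. Borovitskiy, A. Terenin, P. Mostowsky, and M. P. Deisenroth (2021), Pathwise Conditioning of Gaussian Processes, *Journal of Machine Learning Research* **22**. arXiv:2011.04026.
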